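# A short proof of asymptotic normality for weighted estimation in fixed effects partially linear panel models, under two design conditions

Claude

*Autonomous unpublished manuscript*

**AMS classifications:** primary 62H12; secondary 62G20

**Keywords:** Estimated weights; Fixed effects; Heteroscedastic errors; Partially linear model; Second moments

**Abstract.** The main theorem of Hu, You and Zhou (2017) asserts the asymptotic normality, with an explicit covariance matrix, of a weighted least squares dummy variables estimator in a heteroscedastic partially linear panel model. Its proof uses two unstated conditions on the design. One is that the regressor residuals are conditionally centered. The other is that the incidental parameter bias of the variance estimator has the assumed form. We show by examples that the assertion is false if either condition is simply omitted. Under these two conditions, and the original regularity assumptions with their conventions made explicit, we give a short self-contained proof. It applies to the same estimator over the whole original range of bandwidths and spline dimensions. It needs only second moments and no convergence rate for the variance estimator.

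## 1. Introduction

Repeated observation of the same subjects allows one to remove individual effects that are correlated with the regressors. When one covariate acts nonlinearly and the noise level varies, a standard model is

$$
Y_{it}=X_{it}^\top\beta+g(U_{it})+\mu_i+\varepsilon_{it},\qquad \varepsilon_{it}=\sigma(V_{it})\nu_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1.1}
$$

Here $\beta\in\mathbb R^p$ is the parameter of interest, $g$ and $\sigma$ are unknown functions, and the $\mu_i$ are fixed effects.

For linear regression, Carroll [2] and Robinson [12] showed that nonparametrically estimated weights can perform as well as the true ones to first order. Ma et al. [10] studied heteroscedastic partially linear models, and You et al. [14] treated panels with random effects. For fixed effects, Baltagi and Li [1] developed an unweighted series estimator. Hu et al. [8] then proposed a bias-corrected local linear estimator of $\sigma^2$ and used it for weighting. Their main result, Theorem 5, gives the limiting distribution of the weighted estimator of $\beta$.

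The proof in [8] derives a convergence rate for the variance estimator and analyzes an infeasible estimator separately. It then expands the reciprocal weights into several levels of multiple sums, using imported results on the pilot estimators, on uniform kernel convergence and on weighted sums. For a related longitudinal model, Cheng et al. [4] also expand the estimated covariances, with the help of exponential inequalities for U-statistics. Young and Shah [15] require only a probability limit for the weights, but their estimator is cross-fitted.

The difficulty is that the weights depend on the errors they multiply. We avoid it in the leading term by *conditioning on the errors* and using the randomness of $\Pi_{it}=X_{it}-\mathrm E(X_{it}\mid U_{it})$. The weights depend on $\Pi$ only through the pilot estimation of $\beta$, whose effect on the entire weight vector is $o_p(1)$. Once that effect is removed, the leading term is a sum of conditionally independent centered variables, and consistency of the weights suffices. The spline terms need only a crude bound, which follows from a Lipschitz property of the weights.

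Shah and Peters [13] use a similar conditioning to avoid sample splitting in conditional independence testing. The covariance identity in Lemma A.2 is the double centering device of stability analysis; see Chen et al. [3]. Our treatment of the pilot follows the series arguments of Donald and Newey [6] and Newey [11].

Theorem 5 of [8] is false as printed. We prove it under Conditions A and B below, both of which its original proof uses tacitly, and with the conventions listed in Remark 1.

As in [8], $U_{it}$ and $V_{it}$ are scalar, $T\ge2$ is fixed and $n\to\infty$. Sections 2 and 3 treat the pilot and variance estimators. Section 4 states the main result, Section 5 gives the counterexamples and Section 6 concludes. The proofs are in the Appendix.

## 2. Pilot estimation

We stack the $N=nT$ observations by subject. Subscripts $a,b$ denote single observations $(i,t)$, while $i,j,l$ denote the blocks of $T$ rows belonging to subjects. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Put $M_T=I_T-T^{-1}\mathbf 1_T\mathbf 1_T^\top$ and $M=I_n\otimes M_T$.

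Let $\zeta^K(u)$ be a vector of $K$ centered B-splines of fixed degree at least one, with quasi-uniform knots. Together with the constants they span the spline space. Let $\zeta$ have rows $\zeta^K(U_a)^\top$, let $P_0$ be the orthogonal projection onto the column space of $M\zeta$, and put $R=M-P_0$. The pilot estimator and its residual vector are

$$
\hat\beta_n=(X^\top RX)^{-1}X^\top RY,\qquad \hat r=R(Y-X\hat\beta_n).
$$

Following [8], write $\hbar(U_{it})=\mathrm E(X_{it}\mid U_{it})$, $\Sigma_1=T^{-1}\mathrm E(\Pi_i^\top M_T\Pi_i)$ and $Q_1=T^{-1}\mathrm E(\zeta_i^\top M_T\zeta_i)$.

**Assumption 1.** The blocks $(X_i,U_i,V_i)$ are i.i.d. and $\mathrm E\|\Pi_i\|^2<\infty$. The $\nu_{it}$ are i.i.d. with mean 0 and variance 1, independently of the covariates.

**Assumption 2.** The $U_{it}$ lie in a compact interval $\mathcal U$ on which $g$ and $\hbar$ are twice continuously differentiable.

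**Assumption 3.** $V_{it}$ has a density $f_t$ that is positive and Lipschitz on a compact interval $\mathcal V_t$ and zero elsewhere. The function $\sigma$ is positive and continuous on $\mathcal V=\bigcup_t\mathcal V_t$.

**Assumption 4.** $K=o(n^{1/2})$ and $n^{1/2}K^{-4}\to0$.

**Assumption 5.** $\Sigma_1$ and $Q_1$ are positive definite, and $\sup_u\zeta^K(u)^\top Q_1^{-1}\zeta^K(u)=O(K)$.

The last bound holds, for example, if $(U_{i1},U_{i2})$ has a density bounded away from zero on $\mathcal U^2$, because splines satisfy $\sup z^2\le CK\int z^2$. The first design condition is the following.

**Condition A.** $\mathrm E(M_T\Pi_i\mid U_i,V_i)=0$.

**Theorem 1.** *Under Assumptions 1–5 and Condition A, $\hat\beta_n-\beta=O_p(n^{-1/2})$ and $\|\hat r-M\varepsilon\|=o_p(n^{1/4})$.*

## 3. Estimation of the error variance function

For a kernel $\mathcal K$ and bandwidth $h$, put

$$
x_{ab}=\frac{V_b-V_a}{h},\qquad \kappa_{ab}=\frac{\mathcal K(x_{ab})}{nh},\qquad A_{a\ell}=\sum_b\kappa_{ab}x_{ab}^\ell,\qquad
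\omega_{ab}=\kappa_{ab}\frac{A_{a2}-x_{ab}A_{a1}}{A_{a0}A_{a2}-A_{a1}^2}.
$$

These are the local linear weights, and $\sum_b\omega_{ab}=1$. The variance estimator of [8] is $\hat\sigma_n^2(V_a)=s_a(\hat r)$, where

$$
s_a(r)=\sum_bS_{ab}r_b^2,\qquad S_{ab}=\frac{T^2}{(T-1)^2}\Big(\omega_{ab}-\frac1{NT}\Big).
$$

**Assumption 6.** $\mathcal K$ is a bounded symmetric density with compact support and $\mathcal K(0)>0$. Moreover, $h\to0$ and $nh^2/(\ln n)^2\to\infty$.

**Remark 1.** Assumptions 1–6 follow from Assumptions 1–9 of [8] under these conventions, which are left unstated there.

- The errors are independent of the covariates, and $\sigma$ is positive.
- The supports are intervals, and the knots are quasi-uniform.
- $Q_1$ is positive definite uniformly in $K$, for a basis scaled so that $\sup_u\|\zeta^K(u)\|^2=O(K)$.
- The kernel is bounded and positive at the origin. Lemma A.1 of [8] takes it to be bounded, positive and Lipschitz.

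We do not need the moments of order $2+\delta$, the derivatives of $\sigma$ or the restriction $nh^8\to0$ assumed in [8].

To identify the limit of $\hat\sigma_n^2$, let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the data. Put

$$
\gamma(v)=\mathrm E\Big\{\sum_{t\ne\tau}\sigma^2(V_{it})\Bigm|V_{i\tau}=v\Big\},\qquad
m(v)=\mathrm E\{(M\varepsilon)_{i\tau}^2\mid V_{i\tau}=v\}=\frac{(T-1)^2\sigma^2(v)+\gamma(v)}{T^2}.
$$

Since $\mathrm E\gamma(V_{i\tau})=(T-1)\mathrm E\sigma^2(V_{i\tau})$, the population version of $\hat\sigma_n^2$ is

$$
\sigma_*^2(v)=\frac{T^2}{(T-1)^2}\Big\{m(v)-\frac{\mathrm Em(V_{i\tau})}{T}\Big\}
=\sigma^2(v)+\frac{\gamma(v)-\mathrm E\gamma(V_{i\tau})}{(T-1)^2}. \tag{3.1}
$$

**Theorem 2.** *Suppose that Assumptions 1–6 and Condition A hold, and that $\sigma_*^2$ is positive and continuous on $\mathcal V$. Then, for some $c>0$,*

$$
\Pr\Big\{\min_a\hat\sigma_n^2(V_a)\ge c\Big\}\to1,\qquad \frac1N\sum_a|\hat\sigma_n^2(V_a)-\sigma_*^2(V_a)|=o_p(1).
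$$

By (3.1), $\sigma_*^2=\sigma^2$ exactly when the second design condition holds.

**Condition B.** The function $\gamma$ is constant.

## 4. Weighted least squares dummy variables estimation

The estimator $\hat\beta_n^{\mathrm w}$ of [8] is obtained by minimizing

$$
\sum_{i,t}\{Y_{it}-X_{it}^\top\beta-\zeta^K(U_{it})^\top\theta-\mu_i\}^2/\hat\sigma_n^2(V_{it})
$$

over $(\beta,\theta,\mu)$. For positive weights $w=(w_a)$, let $W(w)$ be block diagonal with blocks $W_i=\operatorname{diag}(w_i)-w_iw_i^\top/(\mathbf 1_T^\top w_i)$. This matrix eliminates the fixed effects, since

$$
\|y\|_W^2:=y^\top W(w)y=\min_\mu\sum_{i,t}w_{it}(y_{it}-\mu_i)^2. \tag{4.1}
$$

Let $W^\sigma$ and $W^*$ correspond to the weights $1/\sigma^2(V_a)$ and $1/\sigma_*^2(V_a)$, and put

$$
\Sigma_3=T^{-1}\mathrm E(\Pi_i^\top W_i^\sigma\Pi_i).
$$

This is the matrix $\Sigma_3$ of [8], where it is written for the case $V_{it}=U_{it}$. It is positive definite by (4.1) and Assumption 5.

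**Theorem 3** (Asymptotic normality). *Under Assumptions 1–6 and Conditions A and B, $\hat\beta_n^{\mathrm w}$ is well defined with probability tending to one, and*

$$
\sqrt{nT}\,\Sigma_3^{1/2}(\hat\beta_n^{\mathrm w}-\beta)\rightsquigarrow\mathcal N(0,I_p).
$$

Condition B serves only to identify the limiting weights. The proof gives the following expansion without it.

**Theorem 4.** *Under the hypotheses of Theorem 2, $\hat\beta_n^{\mathrm w}$ is well defined with probability tending to one, and*

$$
\sqrt n\,(\hat\beta_n^{\mathrm w}-\beta)=\Gamma^{-1}\frac1{\sqrt n}\sum_i\Pi_i^\top W_i^*\varepsilon_i+o_p(1),\qquad \Gamma=\mathrm E(\Pi_i^\top W_i^*\Pi_i).
$$

**Remark 2.** In [8], Condition A enters through the trace bound in the proof of Lemma A.2. That bound treats the weights as fixed and $\Pi$ as centered given all the $U_{it}$. Condition B enters through the evaluation of $J_{121}$ in the proof of Theorem 3 there. Both conditions hold when $V_{it}=U_{it}$ and the $(X_{it},U_{it})$ are i.i.d. over $t$, as in the simulations of [8].

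## 5. Counterexamples

In each example $T=2$, $p=1$ and $g=0$. The $\nu_{it}$ and the auxiliary variables $e_{it}$ are independent standard normal variables, independent of the $U_{it}$. The printed assumptions of [8] hold for any admissible choice of kernel, $K$ and $h$.

**Example 1** (Condition A fails). Let $\sigma=1$, and let $V_{it}=U_{it}$ be i.i.d. uniform on $[-1,1]$. Put $X_{i1}=U_{i2}+e_{i1}$ and $X_{i2}=U_{i1}+e_{i2}$. Then Condition B holds, $\hbar=0$ and $\Sigma_3=2/3$.

Subtracting $U_{i1}+U_{i2}$ from $X_{it}$ does not change the estimator. The new regressor $e_{it}-U_{it}$ satisfies Condition A and has $\Sigma_3=1/2$. By Theorem 3, the limiting variance of $\sqrt{nT}(\hat\beta_n^{\mathrm w}-\beta)$ is $2$, rather than the asserted $3/2$.

**Example 2** (Condition B fails). Let $X_{it}=e_{it}$, $V_{it}=U_{it}$ and $\sigma^2(v)=2+v$. Give $(U_{i1},U_{i2})$ the density $(2+u_1u_2)/8$ on $[-1,1]^2$. Condition A holds, and (3.1) gives $\sigma_*^2(v)=2+7v/6$.

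Put $D=4+U_{i1}+U_{i2}$ and $D_*=4+7(U_{i1}+U_{i2})/6$. By Theorem 4, the limiting variance is

$$
\frac{\mathrm E(D/D_*^2)}{\{\mathrm E(1/D_*)\}^2}>\frac1{\mathrm E(1/D)}=\Sigma_3^{-1}.
$$

The Cauchy–Schwarz inequality is strict here because $D/D_*$ is not constant.

**Example 3** (Condition A fails because the variance depends on $X$). Let $(X_{it},U_{it})$ be i.i.d. with density $\{1+u(x^2-1/3)\}/4$ on $[-1,1]^2$. Take $V_{it}=X_{it}$ and $\sigma^2(v)=2+v$. Then Condition B holds and $\hbar=0$.

The function $F(x)=\mathrm E\{(x-X_{i2})/(4+x+X_{i2})\}$ is strictly concave, so its even part decreases strictly in $|x|$. Hence

$$
\mathrm E(X_i^\top W_i^\sigma U_i)=\tfrac23\operatorname{cov}\{X_{i1}^2,F(X_{i1})\}<0.
$$

For some $\lambda$, therefore, $\Sigma'=T^{-1}\mathrm E\{(X_i-\lambda U_i)^\top W_i^\sigma(X_i-\lambda U_i)\}$ is smaller than $\Sigma_3$.

Condition on the covariates. The estimator with the true weights is normal with mean $\beta$. Since linear functions are splines, its variance is at least $\|X-\lambda U\|_{W^\sigma}^{-2}=\{1+o_p(1)\}/(N\Sigma')$. It is uncorrelated with $\hat r$, hence independent of it, and it differs from $\hat\beta_n^{\mathrm w}$ by a function of $\hat r$; this decomposition is as in [9]. An independent shift cannot increase the probability that a centered normal variable lies in a symmetric interval. The limit $\mathcal N(0,\Sigma_3^{-1})$ is therefore impossible.

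## 6. Concluding remarks

Under Assumptions 1–6 and Conditions A and B, the limit law asserted in [8] follows from consistency of the weights on average and their Lipschitz dependence on the residuals. The estimator needs neither trimming nor sample splitting.

The examples show that neither design condition can be deleted. We do not claim that they are necessary for every individual design. We also do not address the results of [8] on the nonparametric component.

## Appendix. Proofs of the theorems

Below, $c$ and $C$ are positive constants not depending on $n$, and "w.h.p." means with probability tending to one. Conditional moment bounds are turned into bounds in probability by Markov's inequality. Besides the i.i.d. law of large numbers and central limit theorem, we use two standard facts.

- A sum of at most $n$ independent variables, each bounded in absolute value by $B$, deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2nB^2)\}$ (Hoeffding [7]).
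- A twice continuously differentiable function on $\mathcal U$ is within $O(K^{-2})$ of the spline space in the supremum norm (de Boor [5, Chapter XII]).

The theorems involve $X,Y,\zeta,\Pi,\varepsilon$ only through their products with $M$. **From now on these five symbols denote those products.** Spline approximation and Assumption 4 give

$$
X=\Pi+\zeta\Theta+H,\qquad Y=X\beta+\zeta\theta+\varepsilon+\rho,\qquad \|H\|+\|\rho\|=o(n^{1/4}). \tag{A.1}
$$

Here $H=MH$ and $\rho=M\rho$ depend only on $U$, and their entries are uniformly $O(K^{-2})$.

Let $\mathcal D$ be the σ-field generated by $(U,V)$, and $\mathcal F$ the one generated by $(U,V,\nu)$. Given $\mathcal D$, the $2n$ blocks $\Pi_i,\varepsilon_i$ are independent and, by Condition A, centered. Also $\mathrm E(\|\varepsilon_i\|^2\mid\mathcal D)\le C$, and the variables $\chi_i=\mathrm E(\|\Pi_i\|^2\mid\mathcal D)$ are i.i.d. and integrable. The residual vector computed with the true $\beta$,

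$$
r^0=R(\varepsilon+\rho),
$$

is $\mathcal F$-measurable. Finally, put

$$
k_{ab}=\kappa_{ab}+1/N,\qquad \|r\|_a^2=\sum_bk_{ab}r_b^2,\qquad \phi_a=1+\|\varepsilon\|_a^2.
$$

By Assumption 6, $k_{ab}=k_{ba}\le C/(nh)$, $k_{aa}\ge c/(nh)$ and $(nh)^{-1/2}=o(n^{-1/4})$.

We begin with two lemmas, both under the hypotheses of Theorem 2.

**Lemma A.1.** (i) *W.h.p., $|S_{ab}|\le Ck_{ab}$ and $\sum_bk_{ab}\le C$ for all $a,b$.*

(ii) *There is $c_0>0$ such that every random vector $r$ with $\|r-\varepsilon\|=O_p(n^{1/4})$ satisfies*

$$
s_a(r)\ge c_0(1+\|r\|_a^2)\ \text{ for all }a\text{, w.h.p.},\qquad \sum_a|s_a(r)-\sigma_*^2(V_a)|=o_p(n).
$$

**Proof.** By rescaling, assume that $\mathcal K$ is supported in $[-1,1]$. Put $L=\sqrt{\ln n}$. Suppose that the blocks $(V_i,y_i)$ are i.i.d. with $|y_b|\le CL$, and let $\psi(v)=\sum_tf_t(v)\mathrm E(y_{it}\mid V_{it}=v)$. Then

$$
\max_a\Big|\sum_b\kappa_{ab}x_{ab}^\ell y_b-\int x^\ell\mathcal K(x)\psi(V_a+hx)\,dx\Big|=o_p(1),\qquad \ell=0,1,2. \tag{A.2}
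$$

Indeed, each subject contributes at most $CL/(nh)=o(1)$ to the sum. Condition on the subject containing $a$ and apply Hoeffding's inequality to the others. A deviation of fixed size has probability at most $2\exp(-cnh^2/\ln n)=o(1/n)$, and a union bound gives (A.2).

First take $y_b=1$, so that $\psi=\sum_tf_t$. For small $h$, this function is bounded below on at least one half of each window $[V_a-h,V_a+h]$. Thus, w.h.p., all the matrices $\left(\begin{smallmatrix}A_{a0}&A_{a1}\\A_{a1}&A_{a2}\end{smallmatrix}\right)$ have eigenvalues in $[c,C]$. This gives $|\omega_{ab}|\le C\kappa_{ab}$ and proves (i).

Call $a$ *interior* if $V_a$ is farther than $h$ from every endpoint of every $\mathcal V_t$. Symmetry of $\mathcal K$ and the Lipschitz property of the $f_t$ give $A_{a1}=o_p(1)$ uniformly over interior $a$. For these $a$, therefore, $\omega_{ab}\ge c\kappa_{ab}$ w.h.p.

Next write $\varepsilon_b^2=m(V_b)+y_b+q_b$, where $q_b=(\varepsilon_b^2-L)_+$. Then $|y_b|\le CL$ and

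$$
\mathrm E(q_b\mid\mathcal D)\le\delta_n:=\mathrm E(C\|\nu_i\|^2-L)_+\to0.
$$

By the definition of $m$, this choice of $y$ has $|\psi|\le C\delta_n$. Put $\bar q_a=\sum_b\kappa_{ab}q_b$. Using (A.2), the uniform continuity of $m$ and the law of large numbers for $\|\varepsilon\|^2/N$, we obtain, uniformly in $a$,

$$
s_a(\varepsilon)=\sigma_*^2(V_a)+\frac{T^2}{(T-1)^2}\sum_b\omega_{ab}q_b+o_p(1),\qquad \phi_a\le C+\bar q_a+o_p(1).
$$

For interior $a$, the sum is at least $c\bar q_a$. For all other $a$, $\bar q_a$ is at most $C/(nh)$ times the sum of those $q_b$ for which $V_b$ is within $2h$ of an endpoint. This common bound has mean $O(\delta_n)$. Hence, for some $c_0>0$, w.h.p. $s_a(\varepsilon)\ge2c_0\phi_a$ for all $a$. Moreover,

$$
\sum_a|s_a(\varepsilon)-\sigma_*^2(V_a)|\le C\sum_bq_b+o_p(n)=o_p(n).
$$

On the event in (i), the Cauchy–Schwarz inequality gives, for all $r,r'$,

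$$
|s_a(r)-s_a(r')|+\big|\|r\|_a^2-\|r'\|_a^2\big|\le C\|r-r'\|_a(\|r\|_a+\|r'\|_a). \tag{A.3}
$$

For $r$ as in (ii), $\max_a\|r-\varepsilon\|_a\le C(nh)^{-1/2}\|r-\varepsilon\|=o_p(1)$. With $r'=\varepsilon$, the right side of (A.3) is thus $o_p(1)\phi_a$ uniformly in $a$. Since $\sum_a\phi_a=O_p(n)$, part (ii) follows. □

We work henceforth on the event in (i), which belongs to $\mathcal D$. On it, $\mathrm E(\phi_a\mid\mathcal D)\le C$. For every $r\in\mathbb R^N$ define

$$
w_a(r)=1/\max\{s_a(r),\,c_0(1+\|r\|_a^2)\}\le1/c_0.
$$

Dividing (A.3) by $w_a(r)^{-1/2}+w_a(r')^{-1/2}$ shows that $w_a^{-1/2}$ is Lipschitz with respect to $\|\cdot\|_a$. It is also bounded below, so

$$
|w_a(r)-w_a(r')|+|\ln w_a(r)-\ln w_a(r')|\le C\|r-r'\|_a. \tag{A.4}
$$

Put $\hat w=w(\hat r)$, $w^0=w(r^0)$, $\hat W=W(\hat w)$ and $W^0=W(w^0)$. Each block $W_i$ is a Lipschitz function of $w_i$, because its entries have bounded partial derivatives on $(0,\infty)^T$.

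**Lemma A.2.** *Condition on $\mathcal D$, and let $\mathrm E_i$ denote integration over $\varepsilon_i$ alone. Write $W^0\varepsilon=\alpha+\xi$, where $\alpha_i=\mathrm E_i(W_i^0\varepsilon_i)$. Then $\|\alpha_i\|^2\le C/(nh)$. Moreover, for every fixed $u\in\mathbb R^N$ and every subject $l$,*

$$
\mathrm E\Big\{\Big(\sum_{i\ne l}u_i^\top\xi_i\Big)^2\Bigm|\varepsilon_l\Big\}\le C\|u\|^2.
$$

**Proof.** A superscript $(j)$ means that $\varepsilon_j$ is replaced by zero. Let $R_{b,j}$ be the part of row $b$ of $R$ in the columns of subject $j$. By (A.4),

$$
\|W_i^0-W_i^{0(j)}\|^2\le C\lambda_{ij}\|\varepsilon_j\|^2,\qquad \lambda_{ij}=\sum_{a\text{ in subject }i}\ \sum_bk_{ab}\|R_{b,j}\|^2.
$$

The rows and columns of the projection $R$ have norm at most one. Hence $\sum_j\lambda_{ij}\le C$ and $\lambda_{ii}\le C/(nh)$. The first claim follows from $\alpha_i=\mathrm E_i\{(W_i^0-W_i^{0(i)})\varepsilon_i\}$.

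Now fix $\varepsilon_l$, and let $i,j,l$ be distinct. The vector $\xi_i^{(j)}$ does not involve $\varepsilon_j$, and $\mathrm E_i\xi_i=\mathrm E_i\xi_i^{(j)}=0$. The same holds with $i$ and $j$ interchanged. Therefore

$$
\mathrm E(\xi_i\xi_j^\top)=\mathrm E\{(\xi_i-\xi_i^{(j)})(\xi_j-\xi_j^{(i)})^\top\}.
$$

Also $\mathrm E\|\xi_i\|^2\le C$ and $\mathrm E\|\xi_i-\xi_i^{(j)}\|^2\le C\lambda_{ij}\mathrm E\|\varepsilon_j\|^2\,\mathrm E\|\varepsilon_i\|^2\le C\lambda_{ij}$. The required second moment is thus at most

$$
C\|u\|^2+C\sum_{i\ne j}\big(\lambda_{ij}\|u_i\|^2+\lambda_{ji}\|u_j\|^2\big)\le C\|u\|^2.\qquad\square
$$

**Proof of Theorem 1.** Change the spline basis so that $Q_1=I_K$. Then $\|\zeta_i\|^2\le CK$, so $\mathrm E\|N^{-1}\zeta^\top\zeta-I_K\|^2\le CK^2/n\to0$. It follows that $\max_a(P_0)_{aa}=O_p(K/n)$, and hence

$$
\sum_a\sum_i\|(P_0)_{a,i}\|^2\chi_i=O_p(K). \tag{A.5}
$$

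Taking second moments given $\mathcal D$, we get $\|P_0\Pi\|^2+\|P_0\varepsilon\|^2=O_p(K)$. By (A.1),

$$
\|RX-\Pi\|=\|RH-P_0\Pi\|=o_p(n^{1/4}),\qquad \|r^0-\varepsilon\|=\|R\rho-P_0\varepsilon\|=o_p(n^{1/4}). \tag{A.6}
$$

Thus $X^\top RX/N\to\Sigma_1$ in probability. In the decomposition

$$
X^\top R(\varepsilon+\rho)=(RX)^\top\varepsilon+\Pi^\top\rho+(RX-\Pi)^\top\rho,
$$

the first term has second moment $O_p(n)$ given the covariates, and the second has second moment $O_p(n)$ given $\mathcal D$. The third is $o_p(n^{1/2})$. Therefore $\hat\beta_n-\beta=O_p(n^{-1/2})$, and

$$
\hat r-r^0=-RX(\hat\beta_n-\beta),\qquad \|\hat r-r^0\|=O_p(1). \tag{A.7}
$$

Together with (A.6), this proves the theorem. □

**Proof of Theorem 2.** By Theorem 1, Lemma A.1(ii) applies to $r=\hat r$. □

**Proof of Theorem 4.** By Lemma A.1(ii), w.h.p. $\hat w_a=1/\hat\sigma_n^2(V_a)$ for all $a$. We may therefore compute the estimator with $\hat W$.

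*Step 1: the weights are nearly $\mathcal F$-measurable.* We show that

$$
\|\hat w-w^0\|=o_p(1). \tag{A.8}
$$

Let $\Pi'$ be $\Pi$ with all rows of norm greater than $L=\sqrt{\ln n}$ set to zero, and put $d=\Pi'(\hat\beta_n-\beta)$. Square integrability gives $\|\Pi-\Pi'\|=o_p(n^{1/2})$. By (A.6) and (A.7), $\|\hat r-(r^0-d)\|=o_p(1)$. Since $\sum_a\|r\|_a^2\le C\|r\|^2$, inequality (A.4) yields $\|\hat w-w(r^0-d)\|=o_p(1)$.

Lemma A.1(ii) applies to both $r^0-d$ and $r^0$. So, w.h.p., $\|w(r^0-d)-w^0\|$ is at most a constant times the norm of

$$
s(r^0-d)-s(r^0)=S\operatorname{diag}(d)\{d-2(r^0-\varepsilon)\}-2S\operatorname{diag}(\varepsilon)\Pi'(\hat\beta_n-\beta).
$$

The absolute row and column sums of $S$ are bounded, and hence so is its operator norm. As $\max_a|d_a|=O_p(Ln^{-1/2})$ and $\|d\|=O_p(1)$, the first term has norm $o_p(Ln^{-1/4})$. Given the covariates, $S\operatorname{diag}(\varepsilon)\Pi'$ has mean squared norm at most $CL^2\sum_{a,b}S_{ab}^2\le CL^2/h$. The second term thus has norm $O_p\{L(nh)^{-1/2}\}$. This proves (A.8).

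*Step 2: the leading terms.* The blocks of $W^0$, $\hat W$ and $W^*$ are bounded. By Lemma A.1(ii), the averages of $\|W_i^0-W_i^*\|$ and $\|\hat W_i-W_i^*\|$ tend to zero in probability. For any i.i.d. integrable $Z_i\ge0$, truncating $Z_i$ at a large constant then gives

$$
\sum_iZ_i\big(\|W_i^0-W_i^*\|+\|\hat W_i-W_i^*\|\big)=o_p(n). \tag{A.9}
$$

By (A.8) and the Cauchy–Schwarz inequality,

$$
\|\Pi^\top(\hat W-W^0)(\varepsilon+\rho)\|\le C\|\hat w-w^0\|\Big(\sum_i\|\Pi_i\|^2\|\varepsilon_i+\rho_i\|^2\Big)^{1/2}=o_p(n^{1/2}).
$$

Now condition on $\mathcal F$. The vector $W^0(\varepsilon+\rho)-W^*\varepsilon$ is fixed, while the $\Pi_i$ remain independent and centered. By (A.9),

$$
\mathrm E\big[\|\Pi^\top\{W^0(\varepsilon+\rho)-W^*\varepsilon\}\|^2\bigm|\mathcal F\big]\le C\sum_i\chi_i\big(K^{-4}+\|W_i^0-W_i^*\|^2\|\varepsilon_i\|^2\big)=o_p(n).
$$

Combining these bounds, and applying (A.9) with $Z_i=\|\Pi_i\|^2$, we obtain

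$$
\Pi^\top\hat W(\varepsilon+\rho)=\Pi^\top W^*\varepsilon+o_p(n^{1/2}),\qquad \Pi^\top\hat W\Pi=n\Gamma+o_p(n). \tag{A.10}
$$

*Step 3: the spline terms.* Let $P$ be the orthogonal projection onto the column space of $(\zeta,H)$. It is $\mathcal D$-measurable and has trace at most $K+p$. We show that, uniformly in $z$,

$$
\begin{aligned}
\|z^\top\hat W\Pi\|&\le\|z\|_{\hat W}\,o_p(n^{1/4})&&\text{if }P_0z=z,\\
|z^\top\hat W\varepsilon|&\le\|z\|_{\hat W}\,o_p(n^{1/4})&&\text{if }Pz=z.
\end{aligned} \tag{A.11}
$$

By (A.4) and (A.7), $\eta=\max_a|\hat w_a/w_a^0-1|=o_p(n^{-1/4})$. Formula (4.1) gives $-\eta W^0\le\hat W-W^0\le\eta W^0$, so $|z^\top(\hat W-W^0)y|\le C\eta\|z\|_{W^0}\|y\|$ for all $y$. Since $\|\Pi\|+\|\varepsilon\|=O_p(n^{1/2})$, it suffices to prove (A.11) with $W^0$ in place of $\hat W$.

By (A.6), $\max_a\|r^0-\varepsilon\|_a=o_p(1)$, so w.h.p. $c\phi_a\le1/w_a^0\le C\phi_a$ for all $a$. If $Mu=u$, subtracting weighted subject means from $z$ leaves $z^\top u$ unchanged. Hence (4.1) and the Cauchy–Schwarz inequality give

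$$
|z^\top u|^2\le C\|z\|_{W^0}^2\sum_a\phi_au_a^2. \tag{A.12}
$$

For the first line of (A.11), take $u$ to be a column of $P_0W^0\Pi$. Conditioning first on $\mathcal F$ and then on $\mathcal D$, we see from (A.5) that $\sum_a\phi_au_a^2=O_p(K)=o_p(n^{1/2})$.

For the second line, take $u=\alpha+P\xi$, so that $Mu=u$ and $z^\top u=z^\top W^0\varepsilon$. Lemma A.2 gives $\sum_a\phi_a\alpha_a^2=O_p(1/h)=o_p(n^{1/2})$. Since $\phi_a\ge k_{aa}\varepsilon_a^2$, w.h.p. every subject $l$ satisfies

$$
\|W_l^0\varepsilon_l\|^2\le C\sum_tw_{lt}^0\varepsilon_{lt}^2\le Cnh,\qquad\text{and hence}\qquad\|\xi_l\|^2\le Cnh.
$$

Use $\phi_a\le\sum_bk_{ab}(1+\varepsilon_b^2)$, and separate from $(P\xi)_a$ the contribution of the subject $l(b)$ containing $b$. W.h.p.,

$$
\sum_a\phi_a(P\xi)_a^2\le C\sum_{a,b}k_{ab}(1+\varepsilon_b^2)\Big\{nh\|P_{a,l(b)}\|^2+\Big(\sum_{i\ne l(b)}P_{a,i}\xi_i\Big)^2\Big\}.
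$$

By Lemma A.2, the last square has mean at most $CP_{aa}$ given $\mathcal D$ and $\varepsilon_{l(b)}$. As $nhk_{ab}\le C$ and $\sum_bk_{ab}\le C$, the right side has mean at most $C\operatorname{tr}P=o(n^{1/2})$ given $\mathcal D$. With (A.12), this proves (A.11).

*Step 4: conclusion.* Regress $X$ on $\zeta$ with weight matrix $\hat W$. By (A.1), the residual is $\Pi+\Delta$, where $\Delta$ is the residual of $H$ minus the fitted value of $\Pi$. The columns of $\Delta$ lie in the range of $P$. Their $\hat W$-norms are $o_p(n^{1/4})$, by (A.1) and the first line of (A.11). The second line of (A.11), together with $\|\rho\|=o(n^{1/4})$, then gives $\Delta^\top\hat W(\varepsilon+\rho)=o_p(n^{1/2})$.

The matrix $\Gamma\ge c\Sigma_1$ is positive definite. The partitioned least squares formula and (A.10) therefore yield, w.h.p.,

$$
\begin{aligned}
\hat\beta_n^{\mathrm w}-\beta&=\{(\Pi+\Delta)^\top\hat W(\Pi+\Delta)\}^{-1}(\Pi+\Delta)^\top\hat W(\varepsilon+\rho)\\
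&=\{n\Gamma+o_p(n)\}^{-1}\{\Pi^\top W^*\varepsilon+o_p(n^{1/2})\}.
\end{aligned}
$$

The vectors $\Pi_i^\top W_i^*\varepsilon_i$ are i.i.d., centered and square integrable. Thus $\Pi^\top W^*\varepsilon=O_p(n^{1/2})$, and the expansion follows. □

**Proof of Theorem 3.** Under Condition B we have $\sigma_*^2=\sigma^2$, so Theorem 4 applies with $W^*=W^\sigma$ and $\Gamma=T\Sigma_3$. Since

$$
W_i^\sigma M_T=W_i^\sigma,\qquad W_i^\sigma\operatorname{diag}\{\sigma^2(V_{i1}),\dots,\sigma^2(V_{iT})\}W_i^\sigma=W_i^\sigma,
$$

the summands in Theorem 4 have covariance matrix $T\Sigma_3$. The central limit theorem gives $\sqrt n(\hat\beta_n^{\mathrm w}-\beta)\rightsquigarrow\mathcal N\{0,(T\Sigma_3)^{-1}\}$. □
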